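\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\St}{\mathrm{St}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Noise Limit for Estimating the Tensor-Train Rank of a Fully Observed Tensor from Adaptive Contractions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The tensor-train rank estimator of Vermeylen, Olikier, Absil, and Van Barel (2023), including the Riemannian iteration that precedes it, reads the data through contractions that leave at most two modes free. We determine, up to a constant factor, how much Gaussian noise such methods can tolerate when no entry is missing and the order $d\ge3$ and a rank bound $k$ are fixed. Take an $n\times\dots\times n$ tensor train with standard Gaussian cores, noise of variance $\eta^2$, and $T\le n$ contraction directions per mode. If $\eta^2\ge CnT^{d-2}$, no method does noticeably better than guessing the rank, even with adaptive directions and unlimited computation. If $\eta^2\le cnT^{d-2}$ and $T\ge k^2$, random directions and an exact least squares fit find it. In particular, for $d=3$ and a start independent of the data, an iteration at bounded rank needs at least of order $\eta^2/n$ evaluations.
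\end{abstract}

\section{Introduction}
We study how to estimate the \emph{tensor-train (TT) rank} of a tensor $A\in\R^{n\times\dots\times n}$ of order $d\ge3$ with methods built on the least squares problem
\begin{equation}\label{eq:problem}
\min_{\rank X=(r_1,\dots,r_{d-1})}\ \underbrace{\tfrac12\|X-Y\|^2}_{=:f(X)},\qquad Y:=A+\eta N,
\end{equation}
where $\eta>0$ and $N$ has independent standard Gaussian entries. Here $\rank X$ is the tuple of the ranks of the $n^i\times n^{d-i}$ unfoldings of $X$, $1\le i<d$. It lists the smallest inner dimensions of a decomposition $X=X_1\cdot X_2\cdots X_d$ with cores $X_i\in\R^{r_{i-1}\times n\times r_i}$ and $r_0=r_d=1$ \cite{Oseledets}.

For $d=3$, Vermeylen, Olikier, Absil, and Van Barel \cite{VOAV} proceed in two stages. They run a Riemannian conjugate gradient (CG) algorithm \cite{Steinlechner} at a small rank from a random start. Writing the last iterate as $X=X_1'\cdot X_2\cdot X_3''$ with orthonormal outer factors, they then read the missing ranks from the singular values of the \emph{contracted gradients}
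\begin{equation}\label{eq:contracted}
\nabla f(X)\cdot X_3''^\top\qquad\text{and}\qquad X_1'^\top\cdot\nabla f(X).
\end{equation}
Their analysis concerns complete noiseless data.\footnote{The rank identities of \cite[Prop.~2]{VOAV} need a nondegeneracy assumption: both tensors in \eqref{eq:contracted} vanish at the stationary point $X=e_1^{\otimes3}$ for $Y=e_1^{\otimes3}+e_2^{\otimes3}$. Nothing below relies on these identities.} Their experiments, on sampled tensors with Gaussian cores, suggest that few iterations are enough and, separately, that strong noise is tolerated. The method was extended to higher orders in \cite{VV}.

One may hope to tolerate more noise by changing the optimizer, the sequence of ranks, or the rule that interprets \eqref{eq:contracted}. This paper gives the limit of all such changes for complete data, with $d$ and a rank bound $k$ fixed. We allow any method that contracts $Y$ in all modes but two and uses at most $T$ linearly independent vectors per mode. For the test tensors of \cite{VOAV} and their analogues of order $d$, the largest noise variance at which the rank can be found is
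\begin{equation}\label{eq:threshold}
\eta^2\asymp n\,T^{d-2}\qquad(k^2\le T\le n),
\end{equation}
with no logarithmic factor. It is attained with vectors chosen in advance, so adaptivity gains at most a constant factor. The lower bound holds for every $T\ge1$ and, in terms of the norm of the signal, for every randomly rotated tensor of bounded rank. The method that attains it is not claimed to be computationally efficient.

For rank one, $Y$ is the asymmetric form of the spiked tensor model \cite{RM}. Its limits under unrestricted access, which is the case $T=n$, are known \cite{MRZ,ZX}. Lower bounds are also known for particular algorithms, such as power iteration \cite{HHYC,WZ} and Langevin dynamics \cite{BGJ}. Bounds for arbitrary adaptive algorithms exist for matrix--vector products with a spiked matrix \cite{SER} and for the number of rounds of linear measurements \cite{KW}. The closest result that we know is \cite[Cor.~7.2]{OOT}. It gives the optimal number of \emph{vector}-valued queries $Y(v,w,\cdot)$ for a rank-one spike of order three, in a range of signal strengths that starts at the order of the unfolding threshold. The tensors in \eqref{eq:contracted} consist of \emph{matrix}-valued queries, each of which contains $n$ vector-valued ones, so a separate argument is needed. Ours uses the truncation of likelihood ratios from \cite{SER} and the second moment method as in \cite{MRZ}.

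Section~\ref{sec:prelim} collects standard tools. Section~\ref{sec:methods} defines the class of methods, and Section~\ref{sec:subspace} decomposes the part of $Y$ that they see. The two bounds are proved in Section~\ref{sec:rank} and applied to tensors with Gaussian cores in Section~\ref{sec:test}.

\section{Preliminaries}\label{sec:prelim}
The Frobenius norm is $\|\cdot\|$. The spectral norm $\|Z\|_2$ of a matrix or tensor is its largest inner product with a tensor product of unit vectors. We write $\St(p,n):=\{U\in\R^{n\times p}\mid U^\top U=I_p\}$. For $B\in\R^{\rho\times\dots\times\rho}$ and a tuple $U=(U_1,\dots,U_d)$ of matrices with $\rho$ columns, let $B[U]:=(U_1\otimes\dots\otimes U_d)B$. If all TT-ranks of a tensor are at most $k$, its fibers in each mode span a space of dimension at most $k^2$. For $n\ge k^2$ it therefore equals some $B[U]$ with $\rho=k^2$ and $U_i\in\St(\rho,n)$.

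We need five facts.
\begin{itemize}
\item For all tuples $U,V$ and all tensors $Z$,
\begin{align}
|\langle B[U],B[V]\rangle|&\le\|B\|^2\prod_i\|U_i^\top V_i\|_2,\label{eq:inner}\\
|\langle B[U],Z\rangle|&\le\rho^{d/2}\|B\|\,\|Z\|_2\prod_i\|U_i\|_2.\label{eq:dual}
\end{align}
The second bound follows by expanding $B$ into its $\rho^d$ entries.

\item There is $C_0=C_0(d)$ such that a standard Gaussian tensor $N$ of order $d$ with all dimensions at most $n$ satisfies
\begin{equation}\label{eq:noise}
\PP\big(\|N\|_2>C_0\sqrt n\big)\le e^{-n}.
\end{equation}
This is a union bound over $\frac1{2d}$-nets of the $d$ unit spheres \cite{TS}.

\item If $O$ is uniform on $\St(\rho,n)$, $P$ is a fixed orthogonal projection of rank $t$, and $0\le\kappa<\frac12$, then
\begin{equation}\label{eq:mgf}
\E\exp\big(\kappa n\|PO\|^2\big)\le(1-2\kappa)^{-\rho t/2}.
\end{equation}
Indeed, a standard Gaussian $G\in\R^{n\times\rho}$ equals $O(G^\top G)^{1/2}$ with $O$ uniform and independent of $G^\top G$. Hence $n\|PO\|^2=\E[\|PG\|^2\mid O]$, and Jensen's inequality applies.

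\item Let $\nu$ be the probability measure with density proportional to $e^H$, $H$ smooth, on a compact connected Riemannian manifold. If $\mathrm{Ric}-\nabla^2H\succeq\theta>0$, then every $L$-Lipschitz function $\varphi$ satisfies
\begin{equation}\label{eq:BE}
\E_\nu\exp(\varphi-\E_\nu\varphi)\le\exp\big(L^2/(2\theta)\big).
\end{equation}
This is the Bakry--\'Emery criterion combined with Herbst's argument \cite[Ch.~5]{BGL}. The Ricci curvature of $\mathrm{SO}(p)$ in the Frobenius metric is $(p-2)/4$ \cite[App.~F]{AGZ}.

\item Call a kernel \emph{positive} if it has the form $\langle\phi(O),\phi(O')\rangle$ for a bounded measurable map $\phi$ into a Hilbert space. Sums and products of positive kernels are positive (Schur's product theorem). So if $g_1$ and $g_2$ are positive, then so is $e^{g_1}(e^{g_2}-1)$. For independent and identically distributed $O,O'$ and any bounded measurable function $v$, this gives
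\begin{equation}\label{eq:schur}
\E\big[v(O)v(O')e^{g_1(O,O')}\big]\le\E\big[v(O)v(O')e^{g_1(O,O')+g_2(O,O')}\big].
\end{equation}
\end{itemize}

\section{Contraction Methods}\label{sec:methods}
A \emph{query} consists of a set $J$ of two modes and a vector $z_i\in\R^n$ for each mode $i\notin J$. Its answer is the $n\times n$ matrix obtained by contracting $Y$ with $z_i$ in every mode $i\notin J$. A \emph{method of width $T$} accesses $Y$ only through finitely many queries, and on every input the vectors that it uses in any one mode span a space of dimension at most $T$. Its queries and its output may be arbitrary measurable functions of the earlier answers and of a random seed independent of the data.

For $d=3$, a query is the product of $Y$ with one vector. A method with $T$ queries has width $T$, and a method of width $T$ needs at most $3T$ queries. For $d>3$, the width counts directions and not queries.

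For $d=3$ and $X=X_1'\cdot X_2\cdot X_3''$, the tensors $X_1'^\top\cdot Y$ and $Y\cdot X_3''^\top$ cost $r_1+r_2$ queries. They determine the inner product of $Y$ with every tensor obtained from $X$ by changing one core or two adjacent cores. Hence they determine the Riemannian gradient, both tensors in \eqref{eq:contracted}, and $f(X)$ up to the constant $\frac12\|Y\|^2$, which we do not provide. We call the computation of these quantities an \emph{evaluation} at $X$. Retractions and vector transports do not involve $Y$.

Consequently, an algorithm that sees $Y$ only through $\ell$ evaluations at points with ranks at most $r$, line search trials included, has width $\min(\ell r,n)$. This covers the method of \cite{VOAV} on complete data. It does not cover a start computed from a singular value decomposition (SVD) of a full unfolding of $Y$. For general $d$, one queries with the at most $r^2$ mode fibers of each core. This yields the Riemannian gradient and the two-core contractions of \cite{VV}, and gives width $\min(\ell r^2,n)$.

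\section{Observed Subspace}\label{sec:subspace}
For the lower bound we rescale so that $\eta=1$, fix the seed, and put the method in a standard form that reveals at least as much. Let
\[
m:=d\min(dT,n)\le d^2T.
\]
At step $t=1,\dots,m$, a unit vector $x_t$ is chosen in the mode $i_t\equiv t\pmod d$, orthogonal to the earlier vectors of that mode. Let $P_i^t$ be the orthogonal projection onto the span of the vectors of mode $i$ after step $t$, and let $Q_i^t:=I_n-P_i^t$. For a set $J$ of modes, let $\Pi_J^t$ act as $Q_i^t$ in the modes $i\in J$ and as $P_i^t$ in the others. After step $t$ we reveal $\Pi^tY$, where
\[
\Pi^t:=\sum_{|J|\le2}\Pi_J^t,\qquad \Pi^0=0.
\]
This determines the answer to every query whose vectors lie in the current spans.

Every method of width $T$ can be simulated in this form. If $dT\ge n$, then $\Pi^m$ is the identity. Otherwise, the method introduces at most $dT$ directions. Each can be included within $d$ steps by adding arbitrary vectors in the modes that come first, and unused steps are filled in the same way.

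Step $t$ moves $x_tx_t^\top$ from $Q_{i_t}$ to $P_{i_t}$. Therefore
\begin{equation}\label{eq:increment}
\Delta^t:=\Pi^t-\Pi^{t-1}=\sum_{|J|=2,\ i_t\notin J}\Delta_J^t,
\end{equation}
where $\Delta_J^t$ acts as $x_tx_t^\top$ in mode $i_t$, as $Q_j^{t-1}$ in the modes $j\in J$, and as $P_i^{t-1}$ in the remaining $d-3$ modes. These projections are mutually orthogonal.

Let $\F_t$ be generated by $\Delta^1Y,\dots,\Delta^tY$. Then $x_t$ and $\Delta^t$ are $\F_{t-1}$-measurable. Orthogonal components of a standard Gaussian tensor are independent. By induction, for fixed $A$ and given $\F_{t-1}$, the tensor $\Delta^tY$ is thus Gaussian with mean $\Delta^tA$ and covariance $\Delta^t$.

Now fix $B\in\R^{\rho\times\dots\times\rho}$ and let $A=B[O]$, where $O_1,\dots,O_d$ are independent and uniform on $\St(\rho,n)$ and independent of $N$. Let $\PP_1$ be the joint law of $(O,Y)$ for $Y=A+N$, and let $\PP_0$ be their joint law for $Y=N$. On the $\sigma$-algebra generated by $O$ and $\F_t$, the density of $\PP_1$ with respect to $\PP_0$ is
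\begin{equation}\label{eq:LR}
L_t=\exp\big(\langle\Pi^tA,Y\rangle-\tfrac12\|\Pi^tA\|^2\big).
\end{equation}
The progress of the method is measured by
\[
a_t:=\sqrt n\,O_{i_t}^\top x_t\in\R^\rho,\qquad
R_t:=\sum_{s\le t}\|a_s\|^2=n\sum_i\|P_i^tO_i\|^2 .
\]
Both are determined by $O$ and $\F_{t-1}$. Directions chosen in advance would give $\E R_m=\rho m$. For a parameter $K\ge1$, put
\begin{equation}\label{eq:param}
\delta:=Km/n,\qquad\eps^2:=\|B\|^2\delta^{d-2}/n .
\end{equation}
If $R_t\le Km$, then $\|P_i^tO_i\|_2^2\le\delta$ for every $i$.

\section{Rank Estimation}\label{sec:rank}
The lower bound, Proposition~\ref{prop:lower}, rests on two lemmas. The first says that, for small $\eps$, adaptive directions capture at most a constant times as much of the signal subspaces as random directions do. Its proof compares the likelihood ratio with that of an experiment made of independent Gaussian matrices.

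\begin{lemma}\label{lem:overlap}
There are $K_0,n_0,\eps_0>0$, depending only on $d$ and $\rho$, such that for $K\ge K_0$, $n\ge n_0$, and $\eps\le\eps_0$,
\[
\PP_1(R_m>Km)\le e^{-n}+e^{-Km/320}.
\]
\end{lemma}

\begin{proof}
Constants $C$ depend only on $d$ and $\rho$, and not on $K$. Take $K_0\ge2d\rho$, $n_0>\max(20,2\rho)$, $\eps_0\le1$, and $\kappa:=1/160$. Since always $R_m\le d\rho n$, we may assume $\delta<d\rho$. Then $m<n/2$.

Define the event
\[
E_t:=\{R_t\le Km\}\cap\big\{\|\Pi_J^tY\|_2\le(C_0+1)\sqrt n\ \text{ for all }|J|\le2\big\}.
\]
If $R_t\le Km$ and $|J|\le2$, then \eqref{eq:inner} gives $\|\Pi_J^tA\|\le\|B\|\delta^{(d-2)/2}=\eps\sqrt n$. Also $\|\Pi_J^tN\|_2\le\|N\|_2$. Considering the first step at which $R_t$ exceeds $Km$, and using \eqref{eq:noise} and \eqref{eq:LR}, we get
\begin{equation}\label{eq:first}
\PP_1(R_m>Km)\le e^{-n}+e^{-\kappa Km}\sum_{t=0}^{m-1}\E_0\big[\ind_{E_t}\,e^{\kappa R_t}\,L_t\,e^{\kappa\|a_{t+1}\|^2}\big].
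\end{equation}
We fix $t$, omit the superscript $t$, and work under $\PP_0$.

\emph{Step 1: conditioning.} Let $\mathcal G$ be generated by $\F_t$ and $a:=(a_1,\dots,a_t)$. It determines $E_t$, $R_t$, and all $P_iO_i$. Since $O$ is uniform and independent of $Y$, given $\mathcal G$ we can write
\[
Q_iO_i=W_iD_i,\qquad D_i:=(I_\rho-O_i^\top P_iO_i)^{1/2},
\]
where the $W_i$ are independent uniform orthonormal $\rho$-frames in the ranges of the $Q_i$. We have $\|D_i\|_2\le1$ and $\|I_\rho-D_i\|_2\le\|P_iO_i\|^2$. We write $WD$ for the tuple $(W_iD_i)_i$.

For a tuple $V$ of $n\times\rho$ matrices, let $A_J(V):=B[U]$, where $U_i=V_i$ for $i\in J$ and $U_i=P_iO_i$ otherwise. Then $\Pi_JA=A_J(WD)$. Put
\[
H_p(V):=\sum_{|J|=p}\langle A_J(V),\Pi_JY\rangle,\qquad p=0,1,2,
\]
so that $\langle\Pi A,Y\rangle=H_0+H_1(WD)+H_2(WD)$. Assume from now on that $E_t$ holds. By \eqref{eq:dual} and \eqref{eq:param},
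\begin{equation}\label{eq:terms}
|\langle A_J(V),\Pi_JY\rangle|\le C\eps n\,\delta^{1-|J|/2}\prod_{j\in J}\|V_j\|_2\qquad(|J|\le2).
\end{equation}
Hence $|H_0|\le C\eps Km$. Each term of $H_2$ is bilinear in two of the $V_j$, so
\begin{equation}\label{eq:shrink}
|H_2(WD)-H_2(W)|\le C\eps n\sum_i\|P_iO_i\|^2\le C\eps Km .
\end{equation}
The number $\Gamma:=\sum_{|J|=2}\|A_J(V)\|^2$ is the same for all $V\in\St(\rho,n)^d$, and $\Gamma\le C\eps^2n$. Since $D_i^2\succeq\max(1-\delta,0)I_\rho$, we have $\|\Pi A\|^2\ge(1-2\delta)\Gamma\ge\Gamma-C\eps^2Km$. Altogether,
\[
L_t\le\exp\big(C\eps Km-\Gamma/2+H_2(W)+H_1(WD)\big).
\]
Let $Z:=\E_W\exp(H_2(W)-\Gamma/2)$, and let $\nu$ be the law of $W$ reweighted by $e^{H_2(W)}$ and normalized. Then
\begin{equation}\label{eq:conditional}
\E_0\big[L_te^{\kappa\|a_{t+1}\|^2}\mid\mathcal G\big]\le e^{C\eps Km}\,Z\;\E_\nu\exp\big(H_1(WD)+\kappa\|a_{t+1}\|^2\big).
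\end{equation}

\emph{Step 2: the expectation under $\nu$.} Write $W_i=\Theta_iW_i^0$, where $W_i^0$ is a fixed frame and $\Theta_i$ is Haar distributed on the special orthogonal group of the range of $Q_i$. These ranges have dimension at least $n/2$, so the product of the $d$ groups has Ricci curvature at least $(n/2-2)/4\ge n/10$.

A geodesic has the form $(e^{s\Xi_i}\Theta_i)_i$ with skew-symmetric $\Xi_i$. By \eqref{eq:terms}, the second derivative of $H_2$ along it is at most $C\eps n\sum_i\|\Xi_i\|^2$. For small $\eps_0$, \eqref{eq:BE} therefore holds with $\theta=n/20$.

A linear function $\sum_i\langle\Phi_i,W_i\rangle$ is Lipschitz with constant $\|\Phi\|:=(\sum_i\|\Phi_i\|^2)^{1/2}$. Its mean under $\nu$ is zero, because $H_2(-W)=H_2(W)$. Thus
\begin{equation}\label{eq:subgaussian}
\E_\nu\exp\sum_i\langle\Phi_i,W_i\rangle\le\exp\big(10\|\Phi\|^2/n\big).
\end{equation}
By \eqref{eq:terms}, $W\mapsto2H_1(WD)$ is such a function with $\|\Phi\|\le C\eps n\sqrt\delta$. Hence $\E_\nu e^{2H_1(WD)}\le e^{C\eps^2Km}$.

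Next, with $i=i_{t+1}$, the vector $x_{t+1}$ lies in the range of $Q_i$, so $a_{t+1}=\sqrt n\,D_iW_i^\top x_{t+1}$. For $g\in\R^\rho$, \eqref{eq:subgaussian} gives $\E_\nu e^{\langle g,a_{t+1}\rangle}\le e^{10\|g\|^2}$. Averaging over a centered Gaussian $g$ with covariance $4\kappa I_\rho$ yields
\[
\E_\nu e^{2\kappa\|a_{t+1}\|^2}\le(1-80\kappa)^{-\rho/2}=2^{\rho/2}.
\]
By the Cauchy--Schwarz inequality, the right-hand side of \eqref{eq:conditional} is at most $Ce^{C\eps Km}Z$.

\emph{Step 3: the factor $Z$.} The objects in this step are defined whether or not $E_t$ holds. Consider all pairs $(J,s)$, where $J=\{j,l\}$ with $j<l$, and $s=(s_i)_{i\notin J}$ selects one step $s_i\le t$ of each mode $i\notin J$. This index set is deterministic. Let $Y_{J,s}\in\R^{n\times n}$ be the contraction of $Y$ with the vectors $x_{s_i}$. Let $B_{J,s}\in\R^{\rho\times\rho}$ be the contraction of $B$ with the vectors $a_{s_i}/\sqrt n$. Expanding each $P_iO_i$ in the vectors of mode $i$ gives
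\[
\Gamma=\sum_{J,s}\|B_{J,s}\|^2,\qquad
H_2(V)=\sum_{J,s}\langle V_jB_{J,s}V_l^\top,\,Q_jY_{J,s}Q_l\rangle .
\]

Take independent standard Gaussian matrices $G_{J,s}\in\R^{n\times n}$, independent of $(O,Y)$, and define
\[
M_{J,s}:=G_{J,s}+Q_j^u\,(Y_{J,s}-G_{J,s})\,Q_l^u,\qquad u:=\max_is_i .
\]
By \eqref{eq:increment}, the matrices $Q_j^uY_{J,s}Q_l^u$ with a given value of $u$ are the mutually orthogonal components of $\Delta^uY$. Given the past, they are independent and standard Gaussian on their subspaces, and $G_{J,s}$ fills the complementary subspace. So all $M_{J,s}$ are independent standard Gaussian matrices.

They are also independent of $a$. Indeed, given $Y$ and the $G_{J,s}$, the $a_s/\sqrt n$ are coordinates of uniform frames along orthonormal vectors, and their joint law does not depend on these vectors. Let $V$ be uniform on $\St(\rho,n)^d$ and independent of everything else. It follows that
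\[
\widetilde Z:=\E_V\exp\Big(\sum_{J,s}\langle V_jB_{J,s}V_l^\top,M_{J,s}\rangle-\Gamma/2\Big)
\quad\text{satisfies}\quad\E_0[\widetilde Z\mid a]=1 .
\]

We claim that $Z\le e^{C\eps m}\widetilde Z$ on $E_t$. As in Step 1, write $V_i=P_iV_i+W_i\widetilde D_i$, where $\widetilde D_i=(I_\rho-V_i^\top P_iV_i)^{1/2}$ and the uniform frames $W_i$ are independent of the $P_iV_i$. For fixed $W$, apply Jensen's inequality to the average over the $P_iV_i$. Changing the sign of a single $P_iV_i$ preserves the joint law and all $\widetilde D_i$. Hence every term of the exponent with a factor $P_jV_j$ or $P_lV_l$ has mean zero.

The remaining terms sum to $H_2(W\widetilde D)-\Gamma/2$, since $Q_jM_{J,s}Q_l=Q_jY_{J,s}Q_l$. As in \eqref{eq:shrink}, the mean of $|H_2(W\widetilde D)-H_2(W)|$ is at most $C\eps n\sum_i\E\|P_iV_i\|^2=C\eps\rho t$. This proves the claim.

\emph{Step 4: summation.} By Steps 2 and 3 and by \eqref{eq:mgf}, each expectation in \eqref{eq:first} is at most
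\[
Ce^{C\eps Km}\,\E_0\big[e^{\kappa R_t}\widetilde Z\big]=Ce^{C\eps Km}\,\E_0e^{\kappa R_t}\le Ce^{C\eps Km}(1-2\kappa)^{-\rho m/2}.
\]
The second term in \eqref{eq:first} is thus at most $\exp(-\kappa Km+C\eps Km+Cm)$. This is at most $e^{-\kappa Km/2}$ for small $\eps_0$ and large $K_0$.
\end{proof}

The second lemma bounds the second moment of the truncated likelihood ratio. Estimating the overlap of two signals only at the last step would cost a factor $\exp(C\eps^2K^2m^2/n)$, which is too large beyond $T\asymp\sqrt n$. We use \eqref{eq:schur} instead to remove the adaptive projections one step at a time.

\begin{lemma}\label{lem:second}
Let $\Lambda:=\E_O[L_m\ind\{R_m\le Km\}]$, where $Y$ is held fixed. If $d\eps^2<1$, then
\[
\E_0\Lambda^2\le(1-d\eps^2)^{-d\rho^2/2}.
\]
\end{lemma}

\begin{proof}
Let $O'$ be an independent copy of $O$. A prime marks a quantity evaluated at $O'$ and the same $Y$. Define
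\[
q:=\sum_j\|O_j^\top O_j'\|^2,\qquad q_t:=\sum_j\|O_j^\top Q_j^tO_j'\|^2 .
\]
With $F_j:=O_jO_j^\top$, we have $q=\sum_j\langle F_j,F_j'\rangle$ and $q_t=\sum_j\langle Q_j^tF_jQ_j^t,Q_j^tF_j'Q_j^t\rangle$. The map $F\mapsto Q_j^tFQ_j^t$ is an orthogonal projection. So, for fixed $Y$, the kernels $q$, $q_t$, and $q-q_t$ are positive.

If $R_{t-1}\le Km$ and $R_{t-1}'\le Km$, then \eqref{eq:increment} and \eqref{eq:inner} give
\begin{equation}\label{eq:cross}
\begin{split}
\langle\Delta^tA,\Delta^tA'\rangle
&\le\|B\|^2\delta^{d-3}\,\frac{\|a_t\|\|a_t'\|}{n}\sum_{|J|=2}\prod_{j\in J}\|O_j^\top Q_j^{t-1}O_j'\|_2\\
&\le b\,\|a_t\|\|a_t'\|\,q_{t-1},\qquad b:=\frac{d\|B\|^2\delta^{d-3}}{2n}.
\end{split}
\end{equation}
Put $w_t:=L_t\ind\{R_t\le Km\}$, $h_t:=\max(Km-R_t,0)^{1/2}$, and
\[
\Psi_t:=\E_{O,O'}\big[w_tw_t'\exp(b\,h_th_t'\,q)\big].
\]
We show that $\Psi_t$ is a supermartingale under $\PP_0$. For fixed $O$, the quantities $a_t$, $h_t$, and $v:=L_{t-1}\ind\{R_t\le Km\}$ are $\F_{t-1}$-measurable. For fixed $O$ and $O'$, a Gaussian integral gives
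\[
\E_0[L_tL_t'\mid\F_{t-1}]=L_{t-1}L_{t-1}'\exp\langle\Delta^tA,\Delta^tA'\rangle .
\]
Therefore
\begin{align*}
\E_0[\Psi_t\mid\F_{t-1}]
&\le\E_{O,O'}\big[vv'\exp\big(b\,h_th_t'\,q+b\|a_t\|\|a_t'\|\,q_{t-1}\big)\big]\\
&\le\E_{O,O'}\big[vv'\exp\big(b\,(h_th_t'+\|a_t\|\|a_t'\|)\,q\big)\big]\\
&\le\Psi_{t-1}.
\end{align*}
The first inequality is \eqref{eq:cross}. The second is \eqref{eq:schur}, where $g_1$ is the exponent in the first line and $g_2=b\|a_t\|\|a_t'\|(q-q_{t-1})$. For the third, note that $0\le v\le w_{t-1}$ and $q\ge0$. Moreover, $h_t^2+\|a_t\|^2=h_{t-1}^2$ wherever $v\ne0$. So $h_th_t'+\|a_t\|\|a_t'\|\le h_{t-1}h_{t-1}'$ wherever $vv'\ne0$, by the Cauchy--Schwarz inequality.

Finally, $\Lambda^2\le\Psi_m$ and $bKm=d\eps^2n/2$. Applying \eqref{eq:mgf} in each mode with $P=O_j'O_j'^\top$, we obtain
\[
\E_0\Lambda^2\le\Psi_0=\E\exp\big(\tfrac12d\eps^2n\,q\big)\le(1-d\eps^2)^{-d\rho^2/2}.\qedhere
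\]
\end{proof}

Together, the lemmas show that a method of small width behaves on a weak signal as it does on pure noise.

\begin{proposition}\label{prop:lower}
For all $d\ge3$, $\rho\ge1$, and $\gamma\in(0,1)$, there are $c,C,n_0>0$ with the following property. Let $n\ge n_0$ and $1\le T\le n$. Let $A=B[O]$ with $B\in\R^{\rho\times\dots\times\rho}$ and independent uniform $O_i\in\St(\rho,n)$, and suppose that
\begin{equation}\label{eq:weak}
\|B\|^2\,(T/n)^{d-2}\le c\,n\eta^2 .
\end{equation}
Then every method of width $T$, even one that knows $B$ and $\eta$, has the following two properties.
\begin{enumerate}
\item[(i)] The laws of its output for $Y=A+\eta N$ and for $Y=\eta N$ are at total variation distance at most $\gamma$.
\item[(ii)] For $Y=A+\eta N$, with probability at least $1-\gamma$, the orthogonal projection $P_i$ onto the span of the vectors used in mode $i$ satisfies $\|P_iO_i\|^2\le CT/n$ for every $i$.
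\end{enumerate}
\end{proposition}

\begin{proof}
It suffices to treat each seed and the standard form of Section~\ref{sec:subspace}. Choose $K\ge K_0$ with $e^{-K/320}\le\gamma^2/8$, and enlarge the $n_0$ of Lemma~\ref{lem:overlap} so that $e^{-n_0}\le\gamma^2/8$. Since $m\le d^2T$, \eqref{eq:weak} gives $\eps^2\le(Kd^2)^{d-2}c$. For small $c$, the two lemmas yield
\[
p:=\PP_1(R_m>Km)\le\gamma^2/4,\qquad\E_0\Lambda^2\le1+\gamma^2/2 .
\]
The first bound proves (ii) with $C=Kd^2$.

The density of $\PP_1$ with respect to $\PP_0$ on $\F_m$ is $\E_OL_m\ge\Lambda$, and $\E_0\Lambda=1-p$. The total variation distance on $\F_m$ is thus
\[
\E_0\max(1-\E_OL_m,0)\le\E_0|1-\Lambda|\le\big(\E_0\Lambda^2-1+2p\big)^{1/2}\le\gamma .
\]
The output is $\F_m$-measurable, which proves (i).
\end{proof}

Adding a known tensor $A_0$ to $Y$ only shifts the answers, so (i) also holds for $A_0+A$ against $A_0$. Exact knowledge of a dominant part of the tensor therefore does not help to detect a further component that is rotated independently of it.

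The next proposition shows that \eqref{eq:weak} can be relaxed by at most a constant factor. For $A\ne0$, let $\sigma(A)$ be the smallest nonzero singular value of its $d-1$ unfoldings. The proof is a standard sketching argument.

\begin{proposition}\label{prop:upper}
For all $d\ge3$, $k\ge1$, and $\gamma\in(0,1)$, there are $C,n_0>0$ with the following property. For $n\ge n_0$ and $k^2\le T\le n$, there is a nonadaptive method of width $T$ that, given $k$ and $\eta$, returns $\rank A$ with probability at least $1-\gamma$ for every $A\ne0$ with TT-ranks at most $k$ and
\[
\sigma(A)^2\,(T/n)^{d-2}\ge C\,n\eta^2 .
\]
\end{proposition}

\begin{proof}
Draw $S_3,\dots,S_d$ independently and uniformly from $\St(T,n)$. Let a bar denote multiplication by $S_i^\top$ in each mode $i\ge3$. The tensor $\bar Y=\bar A+\eta\bar N$ is obtained from queries with $J=\{1,2\}$, and $\bar N$ is standard Gaussian.

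Let $U\in\St(\rho,n)$, $\rho\le k^2$, span the fibers of $A$ in mode $i$. Then $S_i^\top U$ has the law of $G_T(G^\top G)^{-1/2}$, where $G\in\R^{n\times\rho}$ is standard Gaussian and $G_T$ consists of its first $T$ rows. We have $\E\|G\|^2=\rho n$. The variables $\sigma_{\min}(G_T)^2/T$, $T\ge\rho$, are almost surely positive and tend to $1$ as $T\to\infty$. Hence there is $c_1=c_1(d,k,\gamma)>0$ such that, with probability at least $1-\gamma/2$, we have $\sigma_{\min}(S_i^\top U)^2\ge c_1T/n$ in all modes $i\ge3$. On this event,
\[
\rank\bar A=\rank A,\qquad\sigma(\bar A)^2\ge\sigma(A)^2(c_1T/n)^{d-2}.
\]

Let $\hat A$ be a nearest point to $\bar Y$ in the closed set of tensors with TT-ranks at most $k$. The fibers of $\hat A-\bar A$ span at most $2k^2$ dimensions in each mode. By optimality and \eqref{eq:dual},
\[
\|\hat A-\bar A\|^2\le2\eta\langle\bar N,\hat A-\bar A\rangle\le2\eta(2k^2)^{d/2}\|\bar N\|_2\|\hat A-\bar A\| .
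\]
By \eqref{eq:noise}, $\|\hat A-\bar A\|\le\tau:=2(2k^2)^{d/2}C_0\eta\sqrt n$, except with probability $e^{-n}\le\gamma/2$. The method counts the singular values larger than $\tau$ in each unfolding of $\hat A$. For large $C$ we have $\sigma(\bar A)>2\tau$, and Weyl's inequality shows that all counts are correct.
\end{proof}

\section{Random Test Tensors}\label{sec:test}
We now take $A=A_1\cdot A_2\cdots A_d$, where the cores $A_i\in\R^{r_{i-1}'\times n\times r_i'}$ have independent standard Gaussian entries and $r'\in\{1,\dots,k\}^{d-1}$. For $d=3$, these are the tensors used in the experiments of \cite{VOAV}. The next statement is the precise form of \eqref{eq:threshold}.

\begin{proposition}\label{prop:gaussian}
For all $d\ge3$, $k\ge1$, and $\gamma\in(0,1)$, there are $c,C,n_0>0$ such that the following holds for $n\ge n_0$ and $1\le T\le n$.
\begin{enumerate}
\item[(i)] If $\eta^2\ge CnT^{d-2}$ and $r'$ is drawn uniformly from $\{1,\dots,k\}^{d-1}$, then every method of width $T$ returns $r'$ with probability at most $k^{1-d}+\gamma$.
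\item[(ii)] If $\eta^2\le cnT^{d-2}$ and $T\ge k^2$, then a nonadaptive method of width $T$, given $k$ and $\eta$, returns $r'$ with probability at least $1-\gamma$, for every $r'$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $G_i$ be the Gram matrix of the columns of $A_1\cdots A_i$, reshaped to size $n^i\times r_i'$. Then $G_0=1$ and $G_i=\sum_jA_i(j)^\top G_{i-1}A_i(j)$, where $A_i(j)$ is the $j$th slice of the core. By the law of large numbers and induction, $n^{-i}G_i\to r_1'\cdots r_{i-1}'I$ in probability. The same argument applies from the right. So the $r_i'$ leading squared singular values of the $i$th unfolding, divided by $n^d$, tend to $\prod_{j\ne i}r_j'$. For large $n$, with probability at least $1-\gamma/2$,
\begin{equation}\label{eq:typical}
\rank A=r',\qquad\sigma(A)^2\ge n^d/2,\qquad\|A\|^2\le2k^{d-1}n^d .
\end{equation}
Now (ii) follows from Proposition~\ref{prop:upper} with $\gamma/2$.

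The law of $A$ is invariant under orthogonal transformations in each mode. Thus $A$ has the law of $B[O]$ with $\rho=k^2$, where $B$ is random and independent of the uniform frames $O_i$. Condition on $B$ and apply Proposition~\ref{prop:lower} with $\gamma/2$, using the last bound in \eqref{eq:typical}. For every $r'$, the probability of returning $r'$ exceeds the probability of returning $r'$ on pure noise by at most $\gamma$. The latter probabilities sum to at most $1$ over the $k^{d-1}$ values of $r'$, which proves (i).
\end{proof}

Let $d=3$. By Section~\ref{sec:methods}, the method of \cite{VOAV} with $\ell$ evaluations at ranks at most $r$ can beat guessing by more than $\gamma$ only if
\begin{equation}\label{eq:iterations}
\ell r>\frac{\eta^2}{Cn}.
\end{equation}
This remains true if CG and the singular value gap criterion are replaced by any other rules that use the same evaluations. With $\ell$ and $r$ bounded, the tolerated noise level is $\eta=O(\sqrt n)$.

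For comparison, let $\mathrm L$ denote the $n\times n^2$ unfolding. The extreme singular values of a standard Gaussian $p\times p'$ matrix, $p\le p'$, lie within $\sqrt p+s$ of $\sqrt{p'}$ with probability at least $1-2e^{-s^2/2}$ \cite[Cor.~5.35]{Vershynin}. Apply this to $N^{\mathrm L}$ and to its restriction to the row space of $A^{\mathrm L}$. With probability tending to one,
\[
\big\|Y^{\mathrm L}(Y^{\mathrm L})^\top-\eta^2n^2I_n-A^{\mathrm L}(A^{\mathrm L})^\top\big\|_2=O\big(\eta^2n^{3/2}+\eta n^2\big).
\]
By \eqref{eq:typical}, counting the squared singular values of $Y^{\mathrm L}$ above $\eta^2n^2+n^3/4$ therefore gives $r_1'$ whenever $\eta\le c_2n^{3/4}$, for a small constant $c_2$. The other unfolding gives $r_2'$. At $\eta=c_2n^{3/4}$, two SVDs of the full data thus find the rank, whereas \eqref{eq:iterations} requires $\ell r$ to be at least of order $\sqrt n$.

\section{Conclusion}
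For complete data with Gaussian noise, fixed order, and bounded ranks, Propositions~\ref{prop:lower} and~\ref{prop:upper} match up to a constant factor whenever $\|A\|/\sigma(A)$ is bounded and $k^2\le T\le n$. For Gaussian cores, the limit is $\eta^2\asymp nT^{d-2}$. Optimizing the contraction directions may save computation, but it raises the noise tolerance of $T$ random directions by at most a constant factor.

We have not determined the sharp constant or its dependence on the rank. The lower bound is also not proved for sampled data. A known sampling pattern changes what a contraction reveals, so that case does not follow from the one treated here.

\begin{thebibliography}{99}
\bibitem{Oseledets} I.~V. Oseledets, ``Tensor-train decomposition,'' \emph{SIAM J. Sci. Comput.}, vol.~33, 2011.
\bibitem{VOAV} C.~Vermeylen, G.~Olikier, P.-A. Absil, and M.~Van Barel, ``Rank estimation for third-order tensor completion in the tensor-train format,'' arXiv:2309.15170, 2023.
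\bibitem{Steinlechner} M.~Steinlechner, ``Riemannian optimization for high-dimensional tensor completion,'' \emph{SIAM J. Sci. Comput.}, vol.~38, 2016.
\bibitem{VV} C.~Vermeylen and M.~Van Barel, ``A Riemannian rank-adaptive method for higher-order tensor completion in the tensor-train format,'' arXiv:2402.12182, 2024.
\bibitem{RM} E.~Richard and A.~Montanari, ``A statistical model for tensor PCA,'' in \emph{Advances in Neural Information Processing Systems}, 2014.
\bibitem{MRZ} A.~Montanari, D.~Reichman, and O.~Zeitouni, ``On the limitation of spectral methods: From the Gaussian hidden clique problem to rank-one perturbations of Gaussian tensors,'' in \emph{Advances in Neural Information Processing Systems}, 2015.
\bibitem{ZX} A.~Zhang and D.~Xia, ``Tensor SVD: Statistical and computational limits,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.
\bibitem{HHYC} J.~Huang, D.~Z. Huang, Q.~Yang, and G.~Cheng, ``Power iteration for tensor PCA,'' \emph{J. Mach. Learn. Res.}, vol.~23, 2022.
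\bibitem{WZ} Y.~Wu and K.~Zhou, ``Sharp analysis of power iteration for tensor PCA,'' \emph{J. Mach. Learn. Res.}, vol.~25, 2024.
\bibitem{BGJ} G.~Ben Arous, R.~Gheissari, and A.~Jagannath, ``Algorithmic thresholds for tensor PCA,'' \emph{Ann. Probab.}, vol.~48, 2020.
\bibitem{SER} M.~Simchowitz, A.~El Alaoui, and B.~Recht, ``Tight query complexity lower bounds for PCA via finite sample deformed Wigner law,'' arXiv:1804.01221, 2018.
\bibitem{KW} P.~Kacham and D.~P. Woodruff, ``Lower bounds on adaptive sensing for matrix recovery,'' arXiv:2311.17281, 2023.
\bibitem{OOT} ``Optimal observation time and query complexity for spherical tensor PCA,'' preprint, arXiv:2612.43030.
\bibitem{TS} R.~Tomioka and T.~Suzuki, ``Spectral norm of random tensors,'' arXiv:1407.1870, 2014.
\bibitem{BGL} D.~Bakry, I.~Gentil, and M.~Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
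\bibitem{AGZ} G.~W. Anderson, A.~Guionnet, and O.~Zeitouni, \emph{An Introduction to Random Matrices}. Cambridge University Press, 2010.
\bibitem{Vershynin} R.~Vershynin, ``Introduction to the non-asymptotic analysis of random matrices,'' in \emph{Compressed Sensing: Theory and Applications}. Cambridge University Press, 2012.
\end{thebibliography}

\end{document}
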